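\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathcal I}
\newcommand{\LL}{\mathbf L}
\newcommand{\fP}{\mathsf P}
\newcommand{\fN}{\mathsf N}
\newcommand{\fC}{\mathsf C}
\newcommand{\wt}{\widetilde}

\title{A Continuum of Inequivalent Bound Entangled States\\ via a Tensorizing LOCC Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two bipartite states, can an unlimited number of copies of the first be turned into one approximate copy of the second by local operations and unlimited classical communication (LOCC)? Without communication, maximal correlation and the hypercontractivity ribbon rule out such transformations. In this paper we define a measure, with values in $[0,\infty]$, that plays this role for LOCC. It does not increase under LOCC, even with post-selection, and it takes the same value on all tensor powers of a state. Whenever it is finite and non-zero, white noise strictly decreases it. We show that it is finite and non-zero on an open set of bound entangled states in a fixed, very large, finite dimension. No state in this set can be purified of any amount of white noise, however many copies are available. In particular, we obtain a segment of states along which transformation is possible if and only if the noise does not decrease. Thus there are uncountably many inequivalent kinds of bipartite bound entanglement.
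\end{abstract}

\section{Introduction}
Suppose that Alice and Bob share as many copies of a state $\rho_{AB}$ as they like, and want to produce a single copy of another state $\sigma_{A'B'}$. Measures such as the entanglement of formation say little about this task, because they grow with the number of copies. To prove that the task is impossible we need a monotone that \emph{tensorizes}, i.e., that does not distinguish $\rho^{\otimes n}$ from $\rho$. Delgosha and Beigi~\cite{DB} asked for measures of correlation or entanglement with this property.

\subsection{Transformations without communication}
Under local operations alone, maximal correlation~\cite{Witsenhausen, Beigi13} and the hypercontractivity ribbon~\cite{DB} are such measures. Maximal correlation shows, for example, that no number of Bell pairs mixed with white noise yields one Bell pair with less noise. Maximal entanglement~\cite{Beigi14} is a variant that vanishes exactly on separable states. Further results in this setting include decidability for noisy maximally entangled resources~\cite{QY} and a complete solution for pure states~\cite{APS}.

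\subsection{Transformations with communication}
Now let classical communication be free. We write $\rho\to\sigma$ if $\sigma$ can be approximated arbitrarily well from copies of $\rho$ by LOCC with post-selection. We call two states \emph{equivalent} if each can be transformed to the other in this sense. Inequivalent states are different kinds of entanglement, since in at least one direction no quantity of one substitutes for the other.

The separable states form one class, and the distillable states form another. So the question concerns bound entangled states~\cite{HHH}. Having a positive partial transpose (PPT) is an invariant, and bound entangled states without this property have recently been found~\cite{Faisal}. Yielding a secret key is a second invariant. Some bound entangled states do~\cite{HHHO} and some do not~\cite{OpenAI, DBH, Blakaj}. A third is whether the state arises from a composition of $k$ PPT maps. Such states can be entangled for $k=2$~\cite{OpenAI}, and in fact for every $k$~\cite{PPTk}.

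All of these invariants are discrete. They leave room for only countably many classes, within each of which noise can be removed by spending more copies, as it can for distillable states. Continuous families of inequivalent bound entangled states are known when a \emph{single} copy of the resource is given~\cite{Bravyi}. We do not know of such a result for unlimited copies.

\subsection{The eavesdropping ratio}
Our main result is that the phenomenon detected by maximal correlation survives unlimited communication. Throughout, $D=d_Ad_B$ is the total dimension.

\begin{theorem}\label{thm:main}
For every $0<\delta<1$ there are finite dimensions $d_A,d_B$ and a full-rank PPT state $\rho^{(1)}_{AB}$ such that the states
$$\rho^{(\alpha)}=(1-\alpha)\frac{I}{D}+\alpha\,\rho^{(1)},\qquad \delta\leq\alpha\leq1,$$
are entangled and have the following properties.
\begin{enumerate}
\item[\rm(i)] For $\alpha,\beta\in[\delta,1]$ we have $\rho^{(\alpha)}\to\rho^{(\beta)}$ if and only if $\beta\leq\alpha$.
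\item[\rm(ii)] If $\delta\leq\alpha<\beta\leq 1$, then every state $\sigma$ obtained from any number of copies of $\rho^{(\alpha)}$ by LOCC with post-selection satisfies $\|\sigma-\rho^{(\beta)}\|_1\geq(\beta-\alpha)/(\alpha D)$.
\item[\rm(iii)] The segment has an open neighborhood in the set of states, none of whose members can be purified. That is, if $\rho=(1-p)\sigma+pI/D$ lies in this neighborhood, where $\sigma$ is a state and $0<p<1$, then $\rho\not\to\sigma$.
\end{enumerate}
\end{theorem}

The dimensions come from a limiting argument and are not explicit.

The proof uses a new monotone $\nu$, which we call the \emph{eavesdropping ratio}. Here is the idea. Post-selection destroys the usual data processing arguments on the systems of Alice and Bob. However, it does not interfere with channels applied by a third party, Eve. We therefore give Eve a system that accounts for the correlations between Alice and Bob, and ask how far this system is from being classical. We measure this by comparing the error made in cloning her information with the noise that the information carries. The comparison is an inequality between three Hermitian forms, each multiplicative under tensor products, so it tensorizes much as maximal correlation does. It can be viewed as a continuous relative of $k$-extendibility~\cite{KDWW}, imposed on Eve's system.

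Mixing $\rho$ with white noise allows us to erase Eve's system with some probability, and this shrinks $\nu$ by a factor less than one. It remains to find states with $0<\nu<\infty$. These are states for which a mostly erased quantum Eve suffices but a classical Eve does not. We build them from graphs whose Lov\'asz number is much larger than their independence number.

Section~\ref{sec:pre} collects the tools. In Section~\ref{sec:ratio} we define $\nu$ and prove its properties. Section~\ref{sec:example} contains the construction and the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:pre}
All quantum registers are finite dimensional. $\LL(S)$ is the space of operators on the register $S$, and $\Lambda^*$ is the adjoint of a super-operator $\Lambda$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. We abbreviate completely positive by CP, and completely positive trace preserving by CPTP. Identity factors are often omitted. A unital CP map $\Theta$ satisfies the Schwarz inequality $\Theta(W)^\dagger\Theta(W)\leq\Theta(W^\dagger W)$.

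\subsection{Separable operations}
We say that a state $\sigma$ is \emph{obtained} from $\rho$ if it is a positive multiple of a finite sum
\begin{equation}\label{eq:sep}
\sum_j(K_j\otimes L_j)\,\rho\,(K_j\otimes L_j)^\dagger .
\end{equation}
These are the outputs of LOCC protocols conditioned on an event of non-zero probability. The number of rounds is arbitrary, and the probability may be arbitrarily small. Thus $\rho\to\sigma$ means that $\sigma$ is a limit of states obtained from tensor powers of $\rho$.

Discarding subsystems and mixing with a separable state are both of the form~\eqref{eq:sep}. We will use the theorem of Gurvits and Barnum~\cite{GB} that for Hermitian $\Delta$,
\begin{equation}\label{eq:GB}
\|\Delta\|_2\leq 1/D\quad\Longrightarrow\quad I/D+\Delta\ \text{ is separable.}
\end{equation}

\subsection{PPT maps}
A map $\Phi$ is \emph{PPT} if both $\Phi$ and its composition with the transpose are CP. Adjoints and tensor products of PPT maps are PPT. Applying the Schwarz inequality to both CP maps, we find that a unital PPT map $\Theta$ satisfies
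\begin{equation}\label{eq:schwarz}
\Theta(W)^\dagger\Theta(W)\leq\Theta(W^\dagger W)\qquad\text{and}\qquad\Theta(W)\Theta(W)^\dagger\leq\Theta(W^\dagger W).
\end{equation}

We call a bipartite operator $\tau$ \emph{doubly PPT} if $\tau=\Phi\otimes\Psi(R)$ for some $R\geq0$ and PPT maps $\Phi,\Psi$ with arbitrary input dimensions. Such operators are PPT. The class contains the positive product operators, and is closed under tensor products and local CP maps. It is also closed under forming $\sum_j\tau_j\otimes\proj j\otimes\proj j$, with one label held by each party, since each local map can first read its label.

We may always take $\Phi$ and $\Psi$ to be trace preserving. To see this let $M=\Phi^*(I)$, restrict the input of $\Phi$ to the support of $M$, replace $\Phi$ by $\Phi(M^{-1/2}\cdot M^{-1/2})$, and absorb $M^{1/2}$ into $R$. Then do the same for $\Psi$.

\subsection{Graphs and commuting unitaries}
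Let $H$ be a graph with vertices $1,\dots,v$ and independence number $k$. Its Lov\'asz number~\cite{Lovasz} is
\begin{equation}\label{eq:theta}
\vartheta=\max\sum_{a=1}^v\langle m_0,m_a\rangle^2,
\end{equation}
where the maximum is over real unit vectors $m_0,m_1,\dots,m_v$ such that $m_a\perp m_b$ whenever $a,b$ are adjacent. Feige~\cite{Feige} proved that for some constant $c$ there are arbitrarily large graphs with $\vartheta>kv/2^{c\sqrt{\log v}}$. Since $\vartheta\leq v$, these graphs have $k<2^{c\sqrt{\log v}}$. Along this family we therefore have
\begin{equation}\label{eq:feige}
k^2\sqrt v/\vartheta\longrightarrow0 .
\end{equation}

The next lemma is proved in Appendix~\ref{app:unitaries}, using a theorem of Magee and Thomas~\cite{MT}.

\begin{lemma}\label{lem:unitaries}
For every graph $H$ as above there are registers $A,B$ and unitaries $U_1,\dots,U_v\in\LL(A)$ and $V_1,\dots,V_v\in\LL(B)$ with the following properties, where $U_0=I$ and $V_0=I$.
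\begin{enumerate}
\item[\rm(a)] If $a,b$ are not adjacent, then $U_aU_b=U_bU_a$ and $V_aV_b=V_bV_a$.
\item[\rm(b)] For every unit vector $(c_1,\dots,c_v)\in\mathbb C^v$, each of $\sum_ac_aU_a$, $\sum_ac_aV_a$ and $\sum_ac_aU_a\otimes V_a$ has norm at most $3\sqrt k$.
\item[\rm(c)] Let $0\leq a,b\leq v$ and $1\leq e\leq v$. Then $\tr(U_aU_b^\dagger)=0$ unless $a=b$, and $\tr(U_e^\dagger U_aU_b^\dagger)=0$ unless $(a,b)=(e,0)$. The same holds for the $V_a$.
\end{enumerate}
\end{lemma}

\section{The eavesdropping ratio}\label{sec:ratio}
We first consider an operator $\rho_{SE}\geq0$. Later $S$ will be the joint system $AB$, and $E$ will belong to Eve.

A \emph{cloning model} for $\rho_{SE}$ consists of an operator $\omega_{SGG'}\geq0$ that is invariant under exchanging the identical registers $G,G'$, together with a CPTP map $\Lambda$ from $G$ to $E$, such that $\rho_{SE}=\id\otimes\Lambda(\omega_{SG})$. For $X\in\LL(SE)$ let $\wt X=\id\otimes\Lambda^*(X)\in\LL(SG)$, and let $\wt X'$ be the same operator acting on $SG'$. Define
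$$\fP(X)=\tr(\rho X^\dagger X),\qquad\fN(X)=\tr(\omega\wt X^\dagger\wt X),\qquad\fC(X)=\tr(\omega\wt X^\dagger\wt X').$$
These are Hermitian forms on $\LL(SE)$, the last one by the symmetry of $\omega$. The Schwarz inequality gives $0\leq\fN\leq\fP$, and symmetry gives
\begin{equation}\label{eq:NC}
\fN(X)-\fC(X)=\tfrac12\tr\big(\omega(\wt X-\wt X')^\dagger(\wt X-\wt X')\big)\geq0 .
\end{equation}
So $\fN-\fC$ measures the disagreement between the two clones, while $\fP-\fN$ measures the noise added by $\Lambda$.

\begin{definition}
A cloning model has \emph{ratio} $\eta\geq0$ if
\begin{equation}\label{eq:ratio}
\fN-\fC\leq\eta\,(\fP-\fN).
\end{equation}
We let $\eta(\rho_{SE})\in[0,\infty]$ be the infimum of all ratios of cloning models for $\rho_{SE}$.
\end{definition}

\begin{definition}
An operator $\rho_{ABE}\geq0$ is \emph{admissible} if it has a purification $\ket\chi_{AA_0BB_0E}$ such that $\tr_E\proj\chi$ is doubly PPT across $AA_0:BB_0$. The \emph{eavesdropping ratio} of a state $\rho_{AB}$ is
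$$\nu(\rho_{AB})=\inf\big\{\eta(\rho_{ABE}):\ \rho_{ABE}\text{ is an admissible extension of }\rho_{AB}\big\},$$
where $\eta$ is computed with $S=AB$.
\end{definition}

In both definitions the infimum of the empty set is $\infty$. Neither $\eta$ nor admissibility is affected by normalization.

\subsection{The eavesdropping ratio under LOCC}
Given operators $\rho^j_{SE_j}$, we write $\bigoplus_j\rho^j$ for the block diagonal operator on $SE$, where $E=\bigoplus_jE_j$.

\begin{lemma}\label{lem:eta}
\begin{enumerate}
\item[\rm(a)] $\eta(K\rho_{SE}K^\dagger)\leq\eta(\rho_{SE})$ for every operator $K$ from $S$ to a register $S'$.
\item[\rm(b)] $\eta$ does not increase under CPTP maps on $E$, and $\eta=0$ if $\dim E=1$.
\item[\rm(c)] $\eta(\bigoplus_j\rho^j)\leq\max_j\eta(\rho^j)$.
\item[\rm(d)] $\eta(\rho^1_{S_1E_1}\otimes\rho^2_{S_2E_2})\leq\max\{\eta(\rho^1),\eta(\rho^2)\}$.
\end{enumerate}
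\end{lemma}

\begin{proof}
(a) Replace $\omega$ by $K\omega K^\dagger$. For $X\in\LL(S'E)$ let $X_j=\ket0\bra jXK\in\LL(SE)$, where $\ket0$ is a unit vector of $S$ and $\ket j$ runs over an orthonormal basis of $S'$. The value of each new form at $X$ is the sum of the values of the old form at the $X_j$. Hence~\eqref{eq:ratio} is preserved.

(b) For a CPTP map $\Lambda_1$ on $E$, replace $\Lambda$ by $\Lambda_1\circ\Lambda$. The new forms $\fN,\fC$ at $X$ equal the old ones at $\id\otimes\Lambda_1^*(X)$. By the Schwarz inequality, the new $\fP$ at $X$ is at least the old one at that operator. If $\dim E=1$, take $G$ trivial, so that $\wt X=\wt X'$.

(c) Given models $(\omega^j,\Lambda_j)$, let $G=\bigoplus_jG_j$ and $\omega=\sum_j\omega^j$, where $\omega^j$ is supported on $SG_jG_j'$. Let $\Lambda$ measure $j$ and apply $\Lambda_j$. If $X_{jj}$ are the diagonal blocks of $X$, then $\fN(X)=\sum_j\fN_j(X_{jj})$ and $\fC(X)=\sum_j\fC_j(X_{jj})$, while $\fP(X)\geq\sum_j\fP_j(X_{jj})$.

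(d) Take two models of ratio $\eta$ and let $\lambda=\eta/(1+\eta)$. Then~\eqref{eq:ratio} is equivalent to
$$\fN_j\leq\lambda\fP_j+(1-\lambda)\fC_j,\qquad j=1,2.$$
The forms of the tensor product model are $\fP_1\otimes\fP_2$, $\fN_1\otimes\fN_2$ and $\fC_1\otimes\fC_2$. Since $\fN_j\geq0$, we have
\begin{align*}
\fN_1\otimes\fN_2&\leq\big(\lambda\fP_1+(1-\lambda)\fC_1\big)\otimes\big(\lambda\fP_2+(1-\lambda)\fC_2\big)\\
&=\lambda\,\fP_1\otimes\fP_2+(1-\lambda)\,\fC_1\otimes\fC_2-\lambda(1-\lambda)(\fP_1-\fC_1)\otimes(\fP_2-\fC_2)\\
&\leq\lambda\,\fP_1\otimes\fP_2+(1-\lambda)\,\fC_1\otimes\fC_2,
\end{align*}
where the last line uses $\fC_j\leq\fP_j$. So the product model has ratio $\eta$.
\end{proof}

\begin{theorem}\label{thm:monotone}
\begin{enumerate}
\item[\rm(i)] If $\sigma$ is obtained from $\rho$, then $\nu(\sigma)\leq\nu(\rho)$.
\item[\rm(ii)] $\nu(\rho\otimes\rho')=\max\{\nu(\rho),\nu(\rho')\}$. In particular $\nu(\rho^{\otimes n})=\nu(\rho)$.
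\item[\rm(iii)] $\nu$ vanishes on separable states.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissibility is preserved under tensor products and under conjugation by $K\otimes L$. It is also preserved under direct sums. Indeed, given purifications $\ket{\chi_j}$, we may assume that they share the same registers $A_0,B_0$. We then take $\sum_j\ket{\chi_j}\ket j\ket j$, adding one label to $A_0$ and one to $B_0$. Since the $E_j$ are orthogonal, tracing out $E$ gives $\sum_j\tr_{E_j}(\proj{\chi_j})\otimes\proj j\otimes\proj j$, which is doubly PPT.

If $\rho_{ABE}$ is an admissible extension of $\rho$, then $\bigoplus_j(K_j\otimes L_j)\rho_{ABE}(K_j\otimes L_j)^\dagger$ is therefore an admissible extension of~\eqref{eq:sep}. Parts (a) and (c) of Lemma~\ref{lem:eta} give (i). In (ii), the inequality $\leq$ follows from part (d), and $\geq$ follows from (i). A product state is admissible with $\dim E=1$, so it has $\nu=0$. Then (iii) follows from (i).
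\end{proof}

\subsection{The eavesdropping ratio under white noise}
Let $\mathcal E_q$ be the erasure channel that keeps $E$ with probability $q$ and otherwise outputs an orthogonal flag $\ket\bot$. Thus $\mathcal E_q(\rho_{SE})=q\rho_{SE}\oplus(1-q)\rho_S$.

\begin{lemma}\label{lem:erasure}
For every $\rho_{SE}\geq0$ and $0<q\leq1$ we have $\eta(\mathcal E_q(\rho_{SE}))\leq q\,\eta(\rho_{SE})$. If $q<1/2$, we also have $\eta(\mathcal E_q(\rho_{SE}))\leq2q/(1-2q)$.
\end{lemma}

\begin{proof}
Let $X$ be an operator on $S$ and the output of $\mathcal E_q$, with diagonal blocks $X_1\in\LL(SE)$ and $X_0\in\LL(S)$. Regard $X_0$ as an operator on $SE$ and put $\Delta=X_1-X_0$. We write $\fP(Y)=\tr(\rho_{SE}Y^\dagger Y)$, and use the subscript $q$ for the forms of a model for $\mathcal E_q(\rho_{SE})$. In any such model,
\begin{equation}\label{eq:Pq}
\fP_q(X)\geq q\fP(X_1)+(1-q)\fP(X_0)=\fP(X_0+q\Delta)+q(1-q)\fP(\Delta).
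\end{equation}

For the first claim, take a model $(\omega,\Lambda)$ of ratio $\eta$ for $\rho_{SE}$ and replace $\Lambda$ by $\mathcal E_q\circ\Lambda$. Then $\fN_q(X)=\fN(X_0+q\Delta)$ and $\fC_q(X)=\fC(X_0+q\Delta)$. The forms $\fN-\fC$ and $\fP-\fN$ are positive semi-definite and vanish at $X_0$. So adding $X_0$ to their argument does not change their values. With~\eqref{eq:Pq} this gives
\begin{align*}
(\fN_q-\fC_q)(X)&=q^2(\fN-\fC)(\Delta),\\
(\fP_q-\fN_q)(X)&\geq q^2(\fP-\fN)(\Delta)+q(1-q)\fP(\Delta)\geq q\,(\fP-\fN)(\Delta).
\end{align*}
The new model thus has ratio $q\eta$.

For the second claim, define $\omega$ by sending $E$ to one of $G,G'$, each with probability $1/2$, and sending $\ket\bot$ to the other. Let $\Lambda$ test for the flag, keep it if it is present, and otherwise apply $\mathcal E_{2q}$. Then $\wt X$ is block diagonal with blocks $X_0+2q\Delta$ and $X_0$. By~\eqref{eq:NC}, $(\fN_q-\fC_q)(X)=2q^2\fP(\Delta)$. Moreover
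$$\fN_q(X)=\tfrac12\fP(X_0+2q\Delta)+\tfrac12\fP(X_0)=\fP(X_0+q\Delta)+q^2\fP(\Delta).$$
So by~\eqref{eq:Pq}, $(\fP_q-\fN_q)(X)\geq q(1-2q)\fP(\Delta)$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $\rho_{AB}$ be a state with $\rho\leq\kappa I/D$, which always holds for $\kappa=D$. For $0<p<1$ let
$$\rho'=(1-p)\rho+p\frac ID,\qquad q=\frac{\kappa(1-p)}{\kappa(1-p)+p}<1 .$$
Then $\nu(\rho')\leq q\,\nu(\rho)$. Moreover, if $\rho$ is doubly PPT and $q<1/2$, then $\nu(\rho')<\infty$.
\end{theorem}

\begin{proof}
Let $\rho_{ABE}$ be an admissible extension of $\rho$. Since $I/D$ is a product state,
$$\rho'_{ABE'}=(1-p)\rho_{ABE}\oplus pI/D$$
is an admissible extension of $\rho'$, where the second summand has a one-dimensional environment. Let $\gamma=p(I/D-\rho/\kappa)\geq0$. Then $\rho'_{ABE'}$ arises from
$$(1-p+p/\kappa)\,\mathcal E_q(\rho_{ABE})\oplus\gamma$$
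by merging the two one-dimensional summands of the environment, which is a CPTP map. By Lemma~\ref{lem:eta}(b) and (c), $\eta(\rho'_{ABE'})\leq\eta(\mathcal E_q(\rho_{ABE}))$. Both claims now follow from Lemma~\ref{lem:erasure}. For the second one, note that a purification of a doubly PPT state is an admissible extension.
\end{proof}

We have not assumed any continuity of $\nu$. Nevertheless, its strict decrease rules out approximate transformations too.

\begin{corollary}\label{cor:purify}
Let $\rho=(1-p)\sigma+pI/D$, where $\sigma$ is a state and $0<p<1$. Suppose that $0<\nu(\rho)<\infty$. Then for every $n$, every state $\sigma'$ on $AB$ obtained from $\rho^{\otimes n}$ satisfies
$$\|\sigma'-\sigma\|_1\geq\|\sigma'-\sigma\|_2\geq\frac p{(1-p)D}.$$
\end{corollary}

\begin{proof}
Otherwise there is $0<s<p$ with $\|\sigma-\sigma'\|_2\leq s/((1-s)D)$. Consider the state
$$\rho'=(1-s)\sigma+s\frac ID=(1-s)\sigma'+s\Big(\frac ID+\frac{1-s}s(\sigma-\sigma')\Big).$$
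By~\eqref{eq:GB} it is a mixture of $\sigma'$ with a separable state. So Theorem~\ref{thm:monotone} gives $\nu(\rho')\leq\nu(\rho)$. On the other hand, since $s<p$, the state $\rho$ is a proper mixture of $\rho'$ with $I/D$. By Theorem~\ref{thm:noise}, $\nu(\rho)\leq q\,\nu(\rho')\leq q\,\nu(\rho)$ for some $q<1$. This is a contradiction.
\end{proof}

\subsection{States with zero eavesdropping ratio}
To use the corollary we need a way of showing that $\nu>0$. The first step is that in an admissible extension, Eve has some knowledge of any pair of correlated observables. The lemma below is an estimation version of the fact that a composition of two PPT maps yields no secret key~\cite{OpenAI, DBH}. As in those works, the point is to use complete positivity both before and after transposition. The observable $T$ is a symmetric logarithmic derivative~\cite{BC}.

\begin{lemma}\label{lem:estimate}
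Let $\rho_{ABE}$ be an admissible state, let $X\in\LL(A)$ and $Y\in\LL(B)$ be Hermitian, and let $Z=X\otimes I+I\otimes Y$. Then there is a Hermitian $T\in\LL(E)$ with $\|T\|\leq\|Z\|$ such that
$$\tr\big(\rho_{ABE}(2Z\otimes T-T^2)\big)\geq4\tr(\rho_{AB}\,X\otimes Y).$$
\end{lemma}

\begin{proof}
Absorbing $A_0,B_0$ into $A,B$, we may assume that $\rho_{ABE}$ is pure and that $\rho_{AB}=\Phi\otimes\Psi(R)$, with trace preserving PPT maps $\Phi,\Psi$. Let $\{\ket i\}$ be an eigenbasis of $\rho_{AB}$ with eigenvalues $p_i$, and write the pure state as $\sum_{p_i>0}\sqrt{p_i}\ket i\ket{e_i}$. Define
$$T=\sum_{p_i,p_j>0}\frac{2\sqrt{p_ip_j}}{p_i+p_j}\,\overline{Z_{ij}}\,\ket{e_i}\bra{e_j},\qquad F=\sum_{p_i,p_j>0}\frac{2p_ip_j}{p_i+p_j}|Z_{ij}|^2 .$$
The matrix with entries $2\sqrt{p_ip_j}/(p_i+p_j)=2\int_0^\infty\sqrt{p_ip_j}\,e^{-s(p_i+p_j)}ds$ is positive semi-definite with unit diagonal. Entrywise multiplication by it is therefore a contraction, and $\|T\|\leq\|Z\|$. A direct computation gives $\tr(\rho\,Z\otimes T)=\tr(\rho\,T^2)=F$. So the left hand side of the claim equals $F$.

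Now define $W\in\LL(AB)$ by $W_{ij}=p_iZ_{ij}/(p_i+p_j)$, with $W_{ij}=Z_{ij}/2$ when $p_i=p_j=0$. Then $Z=W+W^\dagger$. Symmetrizing in $i,j$ we find
$$\tr(\rho_{AB}W^\dagger W)=\sum_{p_i,p_j>0}\frac{p_i^2p_j}{(p_i+p_j)^2}|Z_{ij}|^2=\frac F4 .$$
The map $\Theta=\Phi^*\otimes\Psi^*$ is unital and PPT. Consider the seminorm $\|Q\|_R=\tr(RQ^\dagger Q)^{1/2}$. By~\eqref{eq:schwarz}, both $\|\Theta(W)\|_R^2$ and $\|\Theta(W)^\dagger\|_R^2$ are at most $F/4$. Hence $\|\Theta(Z)\|_R^2\leq F$.

Finally, $\Theta(Z)$ is the sum of the commuting Hermitian operators $\Phi^*(X)\otimes I$ and $I\otimes\Psi^*(Y)$. Therefore $\Theta(Z)^2\geq4\,\Theta(X\otimes Y)$, and $F\geq4\tr(\rho_{AB}X\otimes Y)$.
\end{proof}

The second step is that when $\eta$ is small, many such observables can be measured together. This leads to an inequality that is familiar for separable states.

\begin{theorem}\label{thm:zero}
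Let $X_1,\dots,X_m\in\LL(A)$ and $Y_1,\dots,Y_m\in\LL(B)$ be Hermitian. Suppose that $\|\sum_ic_iX_i\|\leq b$ and $\|\sum_ic_iY_i\|\leq b$ for all real unit vectors $c$. If $\nu(\rho_{AB})=0$, then
$$\sum_{i=1}^m\tr(\rho_{AB}\,X_i\otimes Y_i)\leq b^2 .$$
\end{theorem}

\begin{proof}
Let $Z_i=X_i\otimes I+I\otimes Y_i$. After a common rescaling we may assume that $\|Z_i\|\leq1$. Fix $\eta>0$ and $w>0$. Choose an admissible extension of $\rho_{AB}$ with a cloning model $(\omega,\Lambda)$ of ratio $\eta$, and let $T_i$ be given by Lemma~\ref{lem:estimate}. The observables $\wt T_i=\Lambda^*(T_i)$ have norm at most $1$, and by the Schwarz inequality
\begin{equation}\label{eq:est}
\tr\big(\omega_{SG}(2Z_i\otimes\wt T_i-\wt T_i^2)\big)\geq4\tr(\rho\,X_i\otimes Y_i).
\end{equation}

Let $\ket\Omega$ purify $\omega_{SGG'}$. By~\eqref{eq:NC} and~\eqref{eq:ratio},
$$\|(\wt T_i-\wt T_i')\ket\Omega\|^2\leq2\eta\,\fP(T_i)\leq2\eta .$$
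Since $\wt T_i$ and $\wt T_i'$ commute, the vectors $e^{\mathrm i\theta\wt T_i}\ket\Omega$ and $e^{\mathrm i\theta\wt T_i'}\ket\Omega$ are within distance $|\theta|\sqrt{2\eta}$ for all real $\theta$. The second vector has marginal $\omega_{SG}$ on $SG$. Therefore
\begin{equation}\label{eq:gentle}
\big\|e^{\mathrm i\theta\wt T_i}\,\omega_{SG}\,e^{-\mathrm i\theta\wt T_i}-\omega_{SG}\big\|_1\leq2|\theta|\sqrt{2\eta}.
\end{equation}

Consider the measurement on $G$ with outcome $x\in\mathbb R$ and Kraus operators
$$(2\pi w^2)^{-1/4}\exp\big(-(x-\wt T_i)^2/4w^2\big).$$
The first and second moments of its outcome are given by the operators $\wt T_i$ and $\wt T_i^2+w^2$. When the outcome is discarded, the measurement acts as conjugation by $e^{\mathrm i\theta\wt T_i}$, where $\theta$ is a centered Gaussian with standard deviation $1/(2w)$. By~\eqref{eq:gentle} it moves $\omega_{SG}$ by at most $\sqrt{2\eta}/w$ in trace norm.

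Perform these measurements in turn for $i=1,\dots,m$. Let $x=(x_1,\dots,x_m)$ be the outcomes, and let $\xi_x$ be the state of $S=AB$ conditioned on them. By the triangle inequality and contractivity of the trace norm, the average state of $SG$ before the $i$th measurement is within $m\sqrt{2\eta}/w$ of $\omega_{SG}$. Later measurements do not change the joint state of $S$ and $x_i$. The observable in~\eqref{eq:est} has norm at most $3$, so
$$\mathbb E\big[\tr(\xi_xZ_i)^2\big]\geq\mathbb E\big[2x_i\tr(\xi_xZ_i)-x_i^2\big]\geq4\tr(\rho\,X_i\otimes Y_i)-\frac{3m\sqrt{2\eta}}w-w^2 .$$
By assumption $\sum_i\tr(\xi Z_i)^2\leq4b^2$ for every state $\xi$ of $AB$. Summing over $i$, and letting first $\eta\to0$ and then $w\to0$, we obtain the result.
\end{proof}

\section{A segment of inequivalent states}\label{sec:example}
By Theorems~\ref{thm:noise} and~\ref{thm:zero}, we need a doubly PPT state that violates the last inequality by a large margin. The violation must persist after adding enough white noise to dominate the state as an operator. Mere entanglement, as established in~\cite{OpenAI, PPTk}, is not enough for this, so we give a construction.

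\subsection{A doubly PPT state from a graph}
Fix a graph $H$. Let $m_0,\dots,m_v$ be optimal in~\eqref{eq:theta}, put $M_{ab}=\langle m_a,m_b\rangle$, and let $U_a,V_a$ be as in Lemma~\ref{lem:unitaries}. Define maps on $(v+1)\times(v+1)$ matrices by
$$\Phi(\ket a\bra b)=M_{ab}\,U_aU_b^\dagger,\qquad\Psi(\ket a\bra b)=M_{ab}\,V_aV_b^\dagger .$$
Let $\ket\psi=\sum_{a=0}^v\psi_a\ket a\ket a$, where $\psi_0=1$ and $\psi_a=v^{-1/2}$ for $a\geq1$. We set
\begin{equation}\label{eq:tau}
\tau=\frac1{2D}\,\Phi\otimes\Psi(\proj\psi)=\frac1{2D}\sum_{a,b=0}^v\psi_a\psi_bM_{ab}^2\;U_aU_b^\dagger\otimes V_aV_b^\dagger .
\end{equation}
The Lov\'asz number has been used before as a relaxation of the commutation structure of a family of observables~\cite{HO}. Here its feasible solutions give PPT maps.

\begin{lemma}\label{lem:tau}
The operator $\tau$ is a doubly PPT state. It satisfies $\tau\leq10k\,I/D$ and
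$$\sum_{a=1}^v\tr\big(\tau\,(U_a\otimes V_a)^\dagger\big)=\frac\vartheta{2\sqrt v}.$$
\end{lemma}

\begin{proof}
The Choi matrix of $\Phi$ is the block matrix $[M_{ab}U_aU_b^\dagger]$, which is unitarily equivalent to $M\otimes I\geq0$. Its partial transpose on the input is $[M_{ab}U_bU_a^\dagger]$. If $M_{ab}\neq0$, then either one of the indices is $0$ or the vertices $a,b$ are not adjacent. In both cases $U_a$ and $U_b$ commute. So the partial transpose equals $[M_{ab}U_a^\dagger U_b]$, which is again unitarily equivalent to $M\otimes I$. Thus $\Phi$ is PPT, and so is $\Psi$.

By Lemma~\ref{lem:unitaries}(c), $\tr\tau=\frac12\sum_a\psi_a^2=1$. The same lemma gives $\tr(\tau(U_e\otimes V_e)^\dagger)=\frac12\psi_eM_{e0}^2$ for $e\geq1$. Summing over $e$ yields $\vartheta/(2\sqrt v)$.

For the norm bound, note that $M_{ab}^2=\langle n_a,n_b\rangle$ for the real unit vectors $n_a=m_a\otimes m_a$. Hence $2D\tau=\sum_jQ_jQ_j^\dagger$, where $Q_j=\sum_{a=0}^v\psi_an_{a,j}\,U_a\otimes V_a$. Lemma~\ref{lem:unitaries}(b) and the Cauchy--Schwarz inequality give
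$$\|Q_j\|^2\leq(1+9k)\sum_{a=0}^v\psi_a^2n_{a,j}^2 .$$
Summing over $j$ we get $2D\|\tau\|\leq2(1+9k)\leq20k$.
\end{proof}

\subsection{Adding white noise}
For $0<t<1$ let $\tau_t=(1-t)I/D+t\tau$. This is a full-rank PPT state.

\begin{lemma}\label{lem:window}
If $18k\sqrt v/\vartheta<t\leq1/(20k)$, then $0<\nu(\rho)<\infty$ for all states $\rho$ in some neighborhood of $\tau_t$.
\end{lemma}

\begin{proof}
Let $s=4t/3\leq1/(15k)$. Apply Theorem~\ref{thm:noise} to $\tau$ with $\kappa=10k$ and $p=1-s$. Since $\kappa s\leq2/3<1-s$, we have $q<1/2$, and so $\nu(\tau_s)<\infty$. Now write
$$\rho=\frac34\,\tau_s+\frac14\Big(\frac ID+4(\rho-\tau_t)\Big).$$
If $\|\rho-\tau_t\|_2\leq1/(4D)$, the second term is separable by~\eqref{eq:GB}. Then $\nu(\rho)\leq\nu(\tau_s)<\infty$.

For the lower bound, write $\operatorname{Re}U=(U+U^\dagger)/2$ and $\operatorname{Im}U=(U-U^\dagger)/2\mathrm i$. For $1\leq a\leq v$ let
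$$X_a=\operatorname{Re}U_a,\qquad X_{v+a}=\operatorname{Im}U_a,\qquad Y_a=\operatorname{Re}V_a,\qquad Y_{v+a}=-\operatorname{Im}V_a .$$
For real $c$ we have $\sum_ic_iX_i=\operatorname{Re}\sum_a(c_a-\mathrm ic_{v+a})U_a$, and similarly for the $Y_i$. So by Lemma~\ref{lem:unitaries}(b), the assumption of Theorem~\ref{thm:zero} holds with $b=3\sqrt k$. Moreover $\sum_iX_i\otimes Y_i=\sum_{a=1}^v\operatorname{Re}(U_a\otimes V_a)$, which is traceless. By Lemma~\ref{lem:tau},
$$\sum_{i=1}^{2v}\tr(\tau_t\,X_i\otimes Y_i)=\frac{t\,\vartheta}{2\sqrt v}>9k=b^2 .$$
This strict inequality also holds for all $\rho$ close enough to $\tau_t$. For these states Theorem~\ref{thm:zero} gives $\nu(\rho)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:feige} we can choose $H$ with $360\,k^2\sqrt v/\vartheta<\delta$. Let $\rho^{(1)}=\tau_{1/(20k)}$. Then $\rho^{(\alpha)}=\tau_t$ with $t=\alpha/(20k)$, and Lemma~\ref{lem:window} applies for every $\alpha\in[\delta,1]$. So $0<\nu<\infty$ on an open neighborhood of the segment. By Theorem~\ref{thm:monotone}(iii), all states in this neighborhood are entangled.

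Corollary~\ref{cor:purify} gives (iii). It also gives (ii), because $\rho^{(\alpha)}=(1-p)\rho^{(\beta)}+pI/D$ with $p=1-\alpha/\beta$. Finally, (ii) shows that $\rho^{(\alpha)}\not\to\rho^{(\beta)}$ for $\beta>\alpha$, and for $\beta\leq\alpha$ it suffices to mix one copy with $I/D$. This proves (i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We defined a tensorizing measure of entanglement that is monotone under LOCC with post-selection, and showed that it takes uncountably many values in a fixed dimension. As a consequence, there is an open set of entangled states that unlimited copies and unlimited communication cannot purify at all. By Theorem~\ref{thm:monotone}(ii), the proof of Corollary~\ref{cor:purify} also allows unlimited copies of any other state whose eavesdropping ratio is at most that of the resource.

The measure has limitations. It is infinite on all states that are not doubly PPT, and we do not know whether it is positive on every entangled state. We have only bounded it, and have not computed it on any of the states $\rho^{(\alpha)}$.

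Two questions seem natural. First, does Theorem~\ref{thm:main} hold in small dimensions, say for two qutrits, or for undistillable Werner states? Second, the classes on our segment form a chain. Are there also infinitely many bound entangled states none of which can be transformed to any other?

\appendix
\section{Proof of Lemma~\ref{lem:unitaries}}\label{app:unitaries}
Let $\Gamma$ be the right-angled Artin group with generators $g_1,\dots,g_v$ and relations $g_ag_b=g_bg_a$ for non-adjacent $a,b$. Let $\lambda$ be its left regular representation on $\ell^2(\Gamma)$. We first show that for every unit vector $c\in\mathbb C^v$,
\begin{equation}\label{eq:khintchine}
\Big\|\sum_ac_a\lambda(g_a)\Big\|\leq2\sqrt k .
\end{equation}
The argument is a standard extension of Haagerup's for free groups~\cite{Haagerup}. See~\cite{OTY} for related bounds.

Let $|w|$ denote word length. All relators have even length, so multiplication by a generator changes $|w|$ by exactly one. Let $\Pi_a$ project onto the span of the elements $w$ with $|g_a^{-1}w|<|w|$, and let $\Pi_a'$ project onto the span of those with $|g_aw|<|w|$. Considering whether $g_a$ lengthens or shortens $w$, we find
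$$\lambda(g_a)=\Pi_a\lambda(g_a)+\lambda(g_a)\Pi_a' .$$
By the normal form theorem~\cite{Green}, any two shortest words for the same element differ by exchanges of neighboring commuting letters. So the vertices $a$ for which $w$ has a shortest word starting with $g_a$ form an independent set of $H$. The same is true with $g_a^{-1}$ in place of $g_a$. Therefore $\sum_a\Pi_a\leq kI$ and $\sum_a\Pi_a'\leq kI$. The inequality
$$\Big\|\sum_aP_aQ_a\Big\|\leq\Big\|\sum_aP_aP_a^\dagger\Big\|^{1/2}\Big\|\sum_aQ_a^\dagger Q_a\Big\|^{1/2}$$
bounds each of $\sum_ac_a\Pi_a\lambda(g_a)$ and $\sum_ac_a\lambda(g_a)\Pi_a'$ in norm by $\sqrt k$. This proves~\eqref{eq:khintchine}.

To pass to finite dimensions we use the following result.

\begin{theorem}[Magee and Thomas~\cite{MT}]
Every finitely generated right-angled Artin group $\Gamma$ has a sequence of finite dimensional unitary representations $\pi_j$ such that $\|\pi_j(f)\|\to\|\lambda(f)\|$ for all $f\in\mathbb C[\Gamma]$.
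\end{theorem}

The map $\lambda(f)\mapsto(\pi_j(f))_j$ thus extends to a $*$-homomorphism from the reduced $C^*$-algebra of $\Gamma$ to the algebra of bounded sequences of matrices modulo null sequences. Since $*$-homomorphisms are completely contractive, for all fixed matrices $C_a$ we have
$$\limsup_j\Big\|\sum_aC_a\otimes\pi_j(g_a)\Big\|\leq\Big\|\sum_aC_a\otimes\lambda(g_a)\Big\| .$$
The norms in part (b) are $\sqrt v$-Lipschitz functions of $c$, so such limiting bounds hold uniformly over unit vectors $c$.

Choose $\pi=\pi_j$ with $j$ so large that $\|\sum_ac_a\pi(g_a)\|\leq3\sqrt k$ for all unit vectors $c$. By Fell's absorption principle $\pi\otimes\lambda$ is equivalent to a multiple of $\lambda$, so it also satisfies~\eqref{eq:khintchine}. We can therefore choose $\pi'=\pi_{j'}$ such that both $\sum_ac_a\pi'(g_a)$ and $\sum_ac_a\pi(g_a)\otimes\pi'(g_a)$ have norm at most $3\sqrt k$ for all unit vectors $c$.

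Finally, let $\zeta$ run over all $v$-tuples of cube roots of unity, and set
$$U_a=\bigoplus_\zeta\zeta_a\,\pi(g_a),\qquad V_a=\bigoplus_\zeta\zeta_a\,\pi'(g_a).$$
Part (a) is clear. Part (b) holds because in each block the phases can be absorbed into $c$. For part (c), put $\zeta_0=1$. The average of $\zeta_a\overline{\zeta_b}$ vanishes unless $a=b$, and the average of $\overline{\zeta_e}\,\zeta_a\overline{\zeta_b}$ vanishes unless $(a,b)=(e,0)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{APS} J. Ao, A. Philip and A. Streltsov, Entanglement entropy is not all you need: asymptotic conversion without communication, arXiv:2612.36987 (2026).
\bibitem{Beigi13} S. Beigi, A new quantum data processing inequality, J. Math. Phys. 54, 082202 (2013).
\bibitem{Beigi14} S. Beigi, Maximal entanglement: a new measure of entanglement, Iran Workshop on Communication and Information Theory (2014).
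\bibitem{Blakaj} V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, NPT states with zero distillable secret key and the relative entropy of secrecy, arXiv:2611.37775 (2026).
\bibitem{BC} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. 72, 3439 (1994).
\bibitem{Bravyi} S. Bravyi, Unextendible product bases and locally unconvertible bound entangled states, arXiv:quant-ph/0310172 (2003).
\bibitem{DBH} S. Das, S. B\"auml and K. Horodecki, The composition of any two PPT channels is key breaking, arXiv:2612.02372 (2026).
\bibitem{DB} P. Delgosha and S. Beigi, Impossibility of local state transformation via hypercontractivity, Commun. Math. Phys. 332, 449--476 (2014).
\bibitem{PPTk} Disproving the PPT$^k$ conjecture for every $k$: no fixed power breaks entanglement for all PPT channels, arXiv:2612.27195 (2026).
\bibitem{Faisal} I. Faisal, Bound entanglement with negative partial transpose exists in every local dimension at least three, arXiv:2611.34921 (2026).
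\bibitem{Feige} U. Feige, Randomized graph products, chromatic numbers, and the Lov\'asz $\vartheta$-function, Combinatorica 17, 79--90 (1997).
\bibitem{Green} E. R. Green, Graph products of groups, PhD thesis, University of Leeds (1990).
\bibitem{GB} L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, Phys. Rev. A 66, 062311 (2002).
\bibitem{Haagerup} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, Invent. Math. 50, 279--293 (1979).
\bibitem{HO} M. B. Hastings and R. O'Donnell, Optimizing strongly interacting fermionic Hamiltonians, Proc. STOC (2022).
\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Secure key from bound entanglement, Phys. Rev. Lett. 94, 160502 (2005).
\bibitem{HHH} M. Horodecki, P. Horodecki and R. Horodecki, Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature?, Phys. Rev. Lett. 80, 5239 (1998).
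\bibitem{KDWW} E. Kaur, S. Das, M. M. Wilde and A. Winter, Extendibility limits the performance of quantum processors, Phys. Rev. Lett. 123, 070502 (2019).
\bibitem{Lovasz} L. Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory 25, 1--7 (1979).
\bibitem{MT} M. Magee and J. Thomas, Strongly convergent unitary representations of right-angled Artin groups, arXiv:2308.00863 (2023).
\bibitem{OTY} P. Oliveira Santos, R. Tripathi and P. Youssef, Khintchine inequalities, trace monoids and Tur\'an-type problems, preprint (2025).
\bibitem{OpenAI} OpenAI, Entanglement with zero distillable secret key in local dimension ten, preprint, github.com/openai/math (2026).
\bibitem{QY} M. Qin and P. Yao, Decidability of fully quantum nonlocal games with noisy maximally entangled states, arXiv:2211.10613 (2022).
\bibitem{Witsenhausen} H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. 28, 100--113 (1975).
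\end{thebibliography}

\end{document}
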